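# Exact Pure Equilibria for Electoral College Campaigns with Aperiodic Electoral Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two candidates divide fixed budgets among states with unequal electoral votes, each maximizing the probability of being elected. States are decided by the Dirichlet model of Morales and Thraves, whose noisiest case is the lottery contest. The first-order conditions of this game need not describe an equilibrium. We prove exact existence and uniqueness theorems under an arithmetic condition: an index of how far the votes are from having an approximate common divisor must exceed a large constant times the logarithm of their total. Under this condition, with unbiased states and equal budgets, Lake's allocation in proportion to Banzhaf power is the unique equilibrium of the lottery game. In the same setting we locate an explicit threshold for the precision of voting. Outside a window around it, which shrinks as the constant grows, the equilibrium is unique and pure below the threshold, and no pure equilibrium exists above it. With biases and budgets of bounded ratio, the condition gives every close and sufficiently noisy race a unique equilibrium, which is pure. The logarithmic order of the condition cannot be improved. The constant is not computed.

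## 1. Introduction

### 1.1. Motivation

A candidate in an Electoral College cares about one event: collecting a majority of the electoral votes. This objective ties the states together. Money spent in one state is worth only as much as the chance that this state decides the election, and that chance depends on spending everywhere else. The payoff is therefore not concave, and an allocation that equates marginal returns may lose to a very different one.

Morales and Thraves (2020) met this difficulty in a model where the vote in each state follows a Dirichlet distribution with precision $k$. In their computations, a gradient method appeared to reach a true equilibrium for small $k$ and only a local one for large $k$. The limit $k=0$ is the lottery game, for which Lake (1979) derived the classical prescription of spending in proportion to Banzhaf power. Even there, Kuang et al. (2026) have shown that with unequal votes a pure equilibrium need not exist. This leads to our question: **When states carry unequal electoral votes, when is the allocation that equates marginal returns an exact equilibrium?**

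We give a sufficient condition with two separate parts. The first is arithmetic and involves only the electoral votes. The second can be checked one state at a time, and it determines how little noise a pure equilibrium can survive on.

### 1.2. Contributions and Structure of the Paper

Let $W$ be the total number of electoral votes and $\Lambda$ the aperiodicity index of Definition 1. Our positive results assume $\Lambda\ge C\log W$. The constant $C$ depends on the tolerances in each statement, but not on the number of states or their votes.

1. **Global optimality.** In a close race whose battleground states satisfy this condition and hold a fixed share of the squared votes, it suffices to check one inequality per state and candidate. A profile that passes is the unique equilibrium (Theorem 1 and Corollary 1).
2. **The Banzhaf rule and the noise threshold.** With unbiased states and equal budgets, there is an explicit $k^*$ such that the equilibrium is unique and pure for $k\le(1-\varepsilon)k^*$, and no pure equilibrium exists for $k\ge(1+\varepsilon)k^*$. At $k=0$ the equilibrium is Lake's allocation (Theorem 2).
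3. **Biases.** With state-specific biases and unequal budgets, both of bounded ratio, every close race with sufficiently small $k$ has a unique equilibrium, and it is pure (Theorem 3).
4. **Sharpness.** For a small $c>0$, there are arbitrarily large colleges with $\Lambda\ge c\log W$ in which Lake's game has no pure equilibrium (Theorem 4).

Section 2 reviews earlier work. Section 3 presents the model and the main inequality, and Section 4 derives the equilibria. Section 5 concludes. Proofs are given in the Appendix.

## 2. Literature Review

Friedman (1958) solved the lottery allocation game with an additive objective. Brams and Davis (1974) obtained their 3/2 rule for candidates who maximize expected electoral votes. That rule is only locally optimal, and Valles and Beaglehole (2024) show numerically that it is beaten by sacrificing states. Snyder (1989) compares the additive objective with the probability of a majority when districts have equal weight. Strömberg (2008) treats unequal weights after replacing the winning probability by a normal approximation. We keep the exact probability. This matters: in the examples of Theorem 4 the normal approximation becomes arbitrarily accurate, yet there is no pure equilibrium.

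For the exact lottery game with unequal votes, Lake (1979) derived the Banzhaf allocation under equal budgets. Duffy and Matros (2015) stated that it is the unique equilibrium. For unequal budgets, they identified the only possible pure equilibrium and verified it in some small games. Kim and Kim (2019) asserted existence in general.

The closest work is Kuang et al. (2026), whose account of this history we follow. They identify a gap in the last argument and give a weighted counterexample. For *equal* weights they prove existence and uniqueness by showing that the winning probability is log-concave in the states' odds. We know of no earlier valid existence theorem that covers a general class of unequal weights. Our argument does not use concavity of the winning probability or of its logarithm.

For identical battlefields and costly effort, Klumpp and Polborn (2006) and Kuang and Lu (2026) describe transitions from pure to mixed equilibria. The latter use supporting tangents, as does our state-by-state test.

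Several of our tools are classical. The splitting of a Fourier integral comes from proofs of the local limit theorem. Our index is in the spirit of the essential least common denominator of Rudelson and Vershynin (2008). Approximate proportionality of voting power to weight is Penrose's limit theorem (Lindner and Machover 2004). That approximation does not suffice here, because an exact equilibrium must also resist deviations smaller than its error. We need an error that vanishes quadratically with the deviation.

## 3. Electoral College

There are $n\ge2$ states with positive integer electoral votes $w_1,\dots,w_n$. Write

$$W=\sum_i w_i,\qquad \bar w=\max_i w_i,\qquad \sigma^2=\sum_i w_i^2 .$$

Candidates $A$ and $B$ simultaneously choose nonnegative allocations $\mathbf x$ and $\mathbf y$ with totals $D_A,D_B>0$. State $i$ has biases $\alpha_i,\beta_i\ge0$, and we set $a_i=\alpha_i+x_i$ and $b_i=\beta_i+y_i$.

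Let $G_a$ and $G'_b$ be independent Gamma variables with shapes $a,b$ and unit scale, and put $H(a,b)=\mathbb P(G_a>G'_b)$. States are decided independently, and $A$ carries state $i$ with probability

$$p_i(x_i,y_i)=H(ka_i,kb_i)\quad(k>0),\qquad\qquad p_i(x_i,y_i)=\frac{a_i}{a_i+b_i}\quad(k=0).$$

This is the model of Morales and Thraves (2020), in which abstention does not affect who carries a state. We also allow unequal budgets and zero biases. If exactly one of $a_i,b_i$ is zero, the other candidate wins the state. If both are zero, $p_i=1/2$.

Let $Y=\sum_i w_i\xi_i$ be $A$'s margin, where $\xi_i=1$ if $A$ carries state $i$ and $\xi_i=-1$ otherwise. Its mean is $\mu(\mathbf p)=\sum_i w_i(2p_i-1)$. With $U$ independent and uniform on $(-1,1)$, define

$$F_\tau(\mathbf p)=\mathbb P(Y+U>\tau).$$

Candidate $A$ maximizes $F_0$, the probability of winning when ties are broken by a fair coin, and $B$ minimizes it. The handicap $\tau\in\mathbb R$ allows other quotas, and it is zero unless mentioned. The function $F_\tau$ is nondecreasing and affine in each $p_i$. We call $I_i=\partial F_\tau/\partial p_i$ the *pivot probability* of state $i$. Uniqueness of equilibrium always refers to all mixed strategies.

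### 3.1. Aperiodic Electoral Votes

**Definition 1.** The *aperiodicity index* of a set $\mathcal S$ of states is

$$\Lambda(\mathcal S)=\min_{1/\bar w\le t\le\pi/2}\ \sum_{i\in\mathcal S}\sin^2(w_it).$$

We write $\Lambda$ when $\mathcal S$ contains all states.

With $d=\pi/t$, the term $\sin^2(w_it)$ measures how far $w_i$ is from a multiple of $d$. A large index thus means that no real $d\in[2,\pi\bar w]$ approximately divides almost all the votes. Taking $t=1/\bar w$ gives

$$\bar w/\sigma\le\Lambda(\mathcal S)^{-1/2},\tag{1}$$

so a large index also excludes a dominant state. The next proposition shows that our condition is typical of large colleges, even with very unequal votes.

**Proposition 1.** *The ratio $\Lambda/\log W$ tends to infinity:*

*(i) along replications of any fixed list of votes with greatest common divisor one;*

*(ii) in probability, if the votes are independent and uniform on $\{1,\dots,L\}$, where $n\to\infty$, $L\ge2$ and $\log L=o(n)$.*

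*Proof.* See Appendix A. ∎

### 3.2. From Single States to the Whole Election

**Definition 2.** Let $0<\delta<1/2$. The *battleground states* of $\mathbf p^*$ form the set $\mathcal S=\{i:\delta\le p_i^*\le1-\delta\}$. The vector $\mathbf p^*$ is *$\delta$-competitive* if

$$|\mu(\mathbf p^*)-\tau|\le\sigma/\delta\qquad\text{and}\qquad\sum_{i\in\mathcal S}w_i^2\ge\delta\sigma^2 .$$

The following theorem confines the entire level surface of the winning probability through $\mathbf p^*$ between two surfaces that are separable across states.

**Theorem 1.** *For every $\delta\in(0,1/2)$ there is $C(\delta)$ with the following property. Let $\mathbf p^*$ be $\delta$-competitive with $\Lambda(\mathcal S)\ge C(\delta)\log W$, and let $I_i$ be the pivot probabilities at $\mathbf p^*$. Then there is $\rho>0$ such that $\rho w_i/2\le I_i\le2\rho w_i$ for all $i$. Moreover, for every $\mathbf p\in[0,1]^n$ with $\Delta=\mathbf p-\mathbf p^*\ne0$,*

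$$\sum_i I_i(\Delta_i+\delta\Delta_i^2)\le0\quad\Longrightarrow\quad F_\tau(\mathbf p)<F_\tau(\mathbf p^*),\tag{2}$$

$$\sum_i I_i(\Delta_i-\delta\Delta_i^2)\ge0\quad\Longrightarrow\quad F_\tau(\mathbf p)>F_\tau(\mathbf p^*).\tag{3}$$

*Proof.* See Appendix B. ∎

No assumption is made on $\mathbf p$. A deviating candidate may abandon states or make them certain, and may thereby destroy the aperiodicity of the states that remain in doubt. The proof shows that doing so costs more than it can gain.

**Corollary 1.** *Let $(\mathbf x^*,\mathbf y^*)$ have $a_i^*,b_i^*>0$ for all $i$, and let its probabilities $\mathbf p^*$ satisfy the hypotheses of Theorem 1. Suppose there are $\lambda_A,\lambda_B$ such that, for all $i$, $x_i\in[0,D_A]$ and $y_i\in[0,D_B]$,*

$$\begin{aligned}I_i(\Delta+\delta\Delta^2)&\le\lambda_A(x_i-x_i^*)&&\text{for }\Delta=p_i(x_i,y_i^*)-p_i^*,\\ I_i(\Delta+\delta\Delta^2)&\le\lambda_B(y_i-y_i^*)&&\text{for }\Delta=p_i^*-p_i(x_i^*,y_i).\end{aligned}\tag{4}$$

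*Then $(\mathbf x^*,\mathbf y^*)$ is the unique equilibrium of the game with payoff $F_\tau$.*

*Proof.* See Appendix B. ∎

## 4. Equilibrium in Pure Strategies

### 4.1. Unbiased States

The *symmetric game* is the case $\alpha_i=\beta_i=0$ and $D_A=D_B=1$. Let $I_i^\circ$ be the pivot probability at $\mathbf p=(1/2,\dots,1/2)$. This is the Banzhaf power of state $i$, with ties split evenly. Let $m(b)=\partial_aH(b,b)$ be the marginal return in an evenly contested state.

**Lemma 1.** *The function $m$ is continuous and strictly decreasing from $\infty$ to $0$. The function $b\,m(b)$ is strictly increasing and exceeds $1/4$. It equals $1/2$ at a unique point $b^*\in(2,3)$.*

*Proof.* See Appendix C. ∎

Numerically, $b^*\approx2.69$. For $k>0$, let $\mathbf x^k$ be the unique allocation that gives nothing to states with $I_i^\circ=0$ and satisfies

$$I_i^\circ\,m(kx_i^k)=\lambda\tag{5}$$

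in all other states, for a common $\lambda$. For $k=0$, let $x_i^0=I_i^\circ/\sum_jI_j^\circ$, which is Lake's allocation. The usual first-order argument leaves no other possibility.

**Proposition 2.** *The symmetric game has no pure equilibrium other than possibly $(\mathbf x^k,\mathbf x^k)$.*

*Proof.* See Appendix D. ∎

Label the states so that $I_1^\circ$ is largest. The precision at which $kx_1^k$ reaches $b^*$ is

$$k^*=\sum_{i:\,I_i^\circ>0}m^{-1}\!\left(m(b^*)\,\frac{I_1^\circ}{I_i^\circ}\right).$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds in every symmetric game with $\Lambda\ge C\log W$.*

*(i) If $0\le k\le(1-\varepsilon)k^*$, then $(\mathbf x^k,\mathbf x^k)$ is the unique equilibrium.*

*(ii) If $k\ge(1+\varepsilon)k^*$, then there is no pure equilibrium.*

*In particular, there is an absolute constant $C$ such that the Banzhaf allocation is the unique equilibrium of the symmetric lottery game whenever $\Lambda\ge C\log W$.*

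*Proof.* See Appendix D. ∎

The threshold has a simple meaning. Withdrawing from the most powerful state forfeits an even chance of carrying it, which is worth $I_1^\circ/2$. The money released is worth $I_1^\circ\,b\,m(b)$ at the margin, where $b=kx_1^k$. The two are equal at $b^*$. Theorem 2 says that, outside the $\varepsilon$-window, no other reallocation becomes profitable before this one does.

Since $1/4<b\,m(b)\le1/2$ for $b\le b^*$, the threshold lies between $b^*/(2x_1^0)$ and $b^*/x_1^0$. It is therefore governed by the largest Banzhaf share. The same bounds show that, below the threshold, spending per unit of Banzhaf power differs across states by less than a factor of two.

In the lottery game, we also confirm the profile of Duffy and Matros (2015) when the budgets are close enough to keep the race competitive.

**Corollary 2.** *For every $\delta\in(0,1/2)$ there is $C$ with the following property. Let $k=0$, let all biases be zero, and put $p=D_A/(D_A+D_B)$. Suppose $|2p-1|\le\sigma/(\delta W)$ and $\Lambda\ge C\log W$. Then the equilibrium is unique, and both candidates spend in proportion to the pivot probabilities at $(p,\dots,p)$.*

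*Proof.* See Appendix D. ∎

### 4.2. Biased States

With positive biases the payoff is continuous, so the game has a value in mixed strategies. There is no longer an explicit formula, and the candidates may campaign in different sets of states.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is $C$ with the following property. Suppose that $\Lambda\ge C\log W$ and that, for all $i$,*

$$\alpha_i,\beta_i>0,\qquad\frac{\alpha_i}{\beta_i},\ \frac{D_A}{D_B}\in[\delta,1/\delta],\qquad k(\alpha_i+D_A)\le1,\qquad k(\beta_i+D_B)\le1 .$$

*If the value of the game lies in $[\delta,1-\delta]$, then the equilibrium is unique and pure.*

*Proof.* See Appendix E. ∎

For this class of elections, Theorem 3 proves the behavior at small $k$ that Morales and Thraves (2020) observed numerically.

### 4.3. Sharpness of the Aperiodicity Condition

Some condition on the votes is needed, as Kuang et al. (2026) show. For a simple illustration, take the votes $(6,1,1,1,1,1,1,1)$. The Banzhaf allocation gives $9/10$ to the large state and $1/70$ to each small one. An opponent who spends $1/7$ on each small state carries all seven with probability $(10/11)^7>1/2$.

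One might hope that excluding dominant states would be enough. By (1), the next theorem shows that it is not.

**Theorem 4.** *There are $c>0$ and a sequence of colleges with $W\to\infty$ and $\Lambda\ge c\log W$ in which the symmetric lottery game has no pure equilibrium.*

*Proof.* See Appendix F. ∎

In these examples, a weak periodicity makes the Banzhaf rule pay slightly less per electoral vote in small states than in large ones. The opponent profits by moving money from one group to the other.

## 5. Conclusions

When the electoral votes are aperiodic and the race is competitive, exact optimality in the Electoral College can be verified one state at a time. This justifies the Banzhaf rule for a broad class of colleges. In the symmetric game it also identifies why pure equilibrium ends as voting becomes more predictable: it starts to pay to withdraw from the largest state.

Several questions remain. We have not computed $C$, so our theorems do not certify the college of the United States or the ten-state instance of Morales and Thraves (2020). Our condition is sufficient and of optimal order, but it is not necessary. We do not treat lopsided races, the sharp noise threshold under biases, or the form of equilibrium above $k^*$.

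## References

Brams, S. J., M. D. Davis. 1974. The 3/2's rule in presidential campaigning. *American Political Science Review* 68, 113–134.

Duffy, J., A. Matros. 2015. Stochastic asymmetric Blotto games: Some new results. *Economics Letters* 134, 4–8.

Finner, H., M. Roters. 1997. Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons. *Statistica Sinica* 7, 771–787.

Friedman, L. 1958. Game-theory models in the allocation of advertising expenditures. *Operations Research* 6, 699–709.

Karlin, S. 1968. *Total Positivity*. Stanford University Press.

Kim, B., J. Kim. 2019. Existence of a unique Nash equilibrium for an asymmetric lottery Blotto game with weighted majority. *Journal of Mathematical Analysis and Applications* 479.

Klumpp, T., M. K. Polborn. 2006. Primaries and the New Hampshire effect. *Journal of Public Economics* 90, 1073–1114.

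Kuang, Z., J. Lu. 2026. Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

Kuang, Z., J. Lu, Y. Zhu. 2026. Strategic prize allocation in team contests with pairwise battles: Equilibrium and optimal design. arXiv:2605.25349.

Lake, M. 1979. A new campaign resource allocation model. *Applied Game Theory*, 118–132.

Lindner, I., M. Machover. 2004. L. S. Penrose's limit theorem: Proof of some special cases. *Mathematical Social Sciences* 47, 37–49.

Morales, S., C. Thraves. 2020. On the resource allocation for political campaigns. arXiv:2012.02856.

Prawitz, H. 1972. Limits for a distribution, if the characteristic function is given in a finite domain. *Skandinavisk Aktuarietidskrift*, 138–154.

Rudelson, M., R. Vershynin. 2008. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 600–633.

Snyder, J. M. 1989. Election goals and the allocation of campaign resources. *Econometrica* 57, 637–660.

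Strömberg, D. 2008. How the Electoral College influences campaigns and policy: The probability of being Florida. *American Economic Review* 98, 769–807.

Valles, T., D. Beaglehole. 2024. Fast, optimal, and dynamic electoral campaign budgeting by a generalized Colonel Blotto game. arXiv:2406.15714.

## Appendix A: Proof of Proposition 1

(i) If the greatest common divisor is one, $\sum_i\sin^2(w_it)$ has no zero in $[1/\bar w,\pi/2]$. Hence both $\Lambda$ and $W$ grow linearly with the number of copies.

(ii) Let $1/L\le t\le\pi/2$. If $Lt\le\pi$, then $L\sin t\ge2\sin(Lt/2)$. Otherwise $L\sin t\ge2$. In both cases $|\sin Lt|/(L\sin t)\le\cos(1/2)$, so

$$\mathbb E\sin^2(w_it)\ge\frac12-\frac{|\sin Lt|}{2L\sin t}\ge0.06 .$$

Take a grid of mesh $1/(100L)$ in this interval. By Hoeffding's inequality, $\sum_i\sin^2(w_it)\ge0.04n$ at all grid points, except with probability $O(Le^{-cn})=o(1)$. The sum is $nL$-Lipschitz and $\bar w\le L$, so then $\Lambda\ge0.03n$. Finally, $\log W\le\log(nL)=o(n)$. ∎

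## Appendix B: Proofs of Theorem 1 and Corollary 1

Write $F=F_\tau$, $\Lambda=\Lambda(\mathcal S)$ and $\eta=\bar w/\sigma$. Positive constants $c$ and implied constants depend only on $\delta$. A term is $o(1)$ if it tends to zero as $C\to\infty$, uniformly over all instances satisfying the hypotheses. By (1), $\eta=o(1)$. Also $1/W\le1/\sigma\le\eta$.

Let $s(\mathbf p)^2=4\sum_jw_j^2p_j(1-p_j)$ be the variance of $Y$, and put $z(\mathbf p)=(\mu(\mathbf p)-\tau)/s(\mathbf p)$. Stars denote values at $\mathbf p^*$. Competitiveness gives $\delta\sigma\le s^*\le\sigma$ and $z^*=O(1)$.

We use two classical results. The Berry–Esseen theorem gives

$$F(\mathbf p)=\Phi(z(\mathbf p))+O\big(\bar w/s(\mathbf p)\big).\tag{6}$$

The smoothing inequality of Prawitz (1972) implies that, for a bounded random variable $Z$ with characteristic function $\psi$ and any $T>0$,

$$\mathbb P(Z>0)=\frac12+\frac1\pi\int_0^T\frac{\operatorname{Im}\psi(t)}{t}\,dt+O\!\left(\frac1T\int_0^T|\psi(t)|\,dt\right),\tag{7}$$

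with an absolute constant. For $T\le\pi/2$ we may replace the denominator $t$ by $\sin t$, because $0\le1/\sin t-1/t\le1/T$ on $(0,T]$.

**Step 1: An exact formula.** The margin $Y$ has the parity of $W$. Let $\Theta$ be an independent variable with mean $\tau$, supported on the two integers of the opposite parity that bracket $\tau$. Then $F=\mathbb P(Y-\Theta>0)$. The variable $Y-\Theta$ is an odd integer with characteristic function

$$\psi_{\mathbf p}(t)=\mathbb E e^{-\mathrm i\Theta t}\prod_j\varphi_j(t),\qquad\varphi_j(t)=\cos(w_jt)+\mathrm i(2p_j-1)\sin(w_jt).$$

For odd $l$ we have $\int_0^{\pi/2}\sin(lt)/\sin t\,dt=(\pi/2)\operatorname{sign}l$. Hence $F=F^{\pi/2}$, where

$$F^T(\mathbf p)=\frac12+\frac1\pi\int_0^T\frac{\operatorname{Im}\psi_{\mathbf p}(t)}{\sin t}\,dt .$$

Note that $|\varphi_j|^2=1-4p_j(1-p_j)\sin^2(w_jt)$ and $\partial\varphi_j/\partial p_j=2\mathrm i\sin(w_jt)$. For $0\le t\le1/\bar w$ we have $|\varphi_j|\ge\cos1$, and

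$$|\psi_{\mathbf p}(t)|\le e^{-s(\mathbf p)^2t^2/4},\qquad g_j(t):=\frac{2\mathrm i\sin(w_jt)}{\varphi_j(t)}=2\mathrm iw_jt+O(w_j^2t^2).\tag{8}$$

For larger $t$, suppose that the states with $\delta/2\le p_j\le1-\delta/2$ contribute at least $\Lambda/2$ to $\sum_j\sin^2(w_jt)$. Then, for large $C$ and any set $\mathcal J$ of at most two states,

$$\prod_{j\notin\mathcal J}|\varphi_j(t)|\le e^{-\delta(\Lambda/2-2)/2}\le W^{-4}.\tag{9}$$

At $\mathbf p^*$, this holds for all $t\in[1/\bar w,\pi/2]$.

**Step 2: Pivot probabilities.** Differentiating $F^{\pi/2}$ at $\mathbf p^*$ and using (8) and (9) gives

$$I_j=\rho w_j+O(w_j^2/\sigma^2),\qquad\rho=\frac2\pi\int_0^{1/\bar w}\operatorname{Re}\psi_{\mathbf p^*}(t)\,\frac t{\sin t}\,dt .$$

Substitute $t=v/\sigma$. For bounded $v$, expanding $\log\varphi_j$ to second order shows that

$$\psi_{\mathbf p^*}(v/\sigma)=\exp\!\left(\mathrm iv\,\frac{\mu^*-\tau}\sigma-\frac{v^2s^{*2}}{2\sigma^2}\right)+o(1).$$

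The integrand is $O(e^{-cv^2})$ by (8). Hence $\sigma\rho=\sqrt{2/\pi}\,(\sigma/s^*)e^{-z^{*2}/2}+o(1)$. It follows that

$$\rho\ge c/\sigma,\qquad I_j=\rho\big(w_j+O(w_j^2/\sigma)\big),\tag{10}$$

which proves the first assertion of the theorem.

**Step 3: Reduction to equality.** Since $F_\tau(\mathbf p)=1-F_{-\tau}(\mathbf 1-\mathbf p)$, statement (3) follows from (2).

To prove (2), move $\mathbf p$ along the segment to the coordinatewise maximum of $\mathbf p$ and $\mathbf p^*$. At some point $\mathbf p'\ge\mathbf p$ of this segment, the sum in (2) vanishes. If $\mathbf p'=\mathbf p^*$, then $\mathbf p\le\mathbf p^*$, and (2) follows because $F$ is monotone and all $I_j>0$. Otherwise it suffices to prove (2) for $\mathbf p'$. We may therefore assume

$$\sum_jI_j\Delta_j=-\delta\sum_jI_j\Delta_j^2,\qquad\Delta\ne0.\tag{11}$$

Put $Q=\sum_jw_j\Delta_j^2$ and $R=(\bar wQ)^{1/2}$, and let $\mathbf p^u=\mathbf p^*+u\Delta$ for $0\le u\le1$. By Cauchy–Schwarz,

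$$\sum_jw_j^2|\Delta_j|\le\Big(\sum_jw_j^3\Big)^{1/2}Q^{1/2}\le\sigma R.\tag{12}$$

From (10)–(12) we obtain

$$\sum_jw_j\Delta_j=-\delta Q+O(R),\qquad s(\mathbf p^u)=s^*+O(R).\tag{13}$$

We now choose a large constant $M=M(\delta)$, and afterwards take $C$ large in terms of $M$ and $\delta$.

**Step 4: Large deviations, $Q\ge M\bar w$.** Here $R\le Q/\sqrt M$, so (13) gives $\mu(\mathbf p)\le\mu^*-\delta Q$ for large $M$.

If $Q\ge M\sigma$, Chebyshev's inequality gives $F(\mathbf p)=O(M^{-2})$, while (6) gives $F(\mathbf p^*)\ge c$. This proves (2).

If $Q<M\sigma$, then $R/\sigma\le(M\eta)^{1/2}=o(1)$, so $s(\mathbf p)\ge s^*/2$. Consequently

$$z(\mathbf p)-z^*\le-\delta Q/\sigma+O(R/\sigma)\le-\delta M\eta/2 .$$

Since $z^*$ is bounded and $M\eta=o(1)$, (6) gives $F(\mathbf p)-F(\mathbf p^*)\le-cM\eta+O(\eta)$, with constants independent of $M$. This is negative for large $M$.

**Step 5: Small deviations, $Q<M\bar w$.** The constant $M$ is now fixed. We have $Q=O(R)$ and $R=O(\bar w)$. By (13), $\sum_jw_j\Delta_j=O(R)$ and $s(\mathbf p^u)\ge s^*/2$. Choose a cutoff that depends on the deviation:

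$$T=\min\left\{\frac\pi2,\ \frac{\delta^2\Lambda}{8Q}\right\}.$$

For large $C$ we have $T\ge1/\bar w$. The states with $|\Delta_j|>\delta/2$ hold at most $4Q/\delta^2$ votes in total. Since $\sin^2x\le x$, they contribute at most $\Lambda/2$ to $\sum_j\sin^2(w_jt)$ when $t\le T$. Therefore (9) holds at every $\mathbf p^u$ for all $t\in[1/\bar w,T]$.

We bound the second derivative along the segment. For $t\le1/\bar w$, by (8) and (12),

$$\partial_u^2\psi_{\mathbf p^u}=\psi_{\mathbf p^u}\Big[\Big(\sum_j\Delta_jg_j\Big)^2-\sum_j\Delta_j^2g_j^2\Big]=O\big(R^2(t^2+\sigma^2t^4)e^{-c\sigma^2t^2}\big).$$

For $1/\bar w\le t\le T$, by (9) and Cauchy–Schwarz,

$$|\partial_u^2\psi_{\mathbf p^u}|\le\Big(2t\sum_jw_j|\Delta_j|\Big)^2W^{-4}\le4t^2QW^{-3}.$$

Dividing by $\sin t$ and integrating gives $\partial_u^2F^T(\mathbf p^u)=O(R^2/\sigma^2+QW^{-3})=o(Q/\sigma)$. Thus

$$F^T(\mathbf p)-F^T(\mathbf p^*)=\nabla F^T(\mathbf p^*)\cdot\Delta+o(Q/\sigma).\tag{14}$$

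We claim that (14) also holds with $F$ in place of $F^T$. There is nothing to prove if $T=\pi/2$. Otherwise $Q\ge\delta^2\Lambda/(4\pi)\ge1$ and $1/T=o(Q)$. By (7)–(9), at both $\mathbf p$ and $\mathbf p^*$,

$$F-F^T=O\big(1/(T\sigma)\big)=o(Q/\sigma).$$

Since (9) holds at $\mathbf p^*$ up to $t=\pi/2$, we also have $\nabla(F-F^T)(\mathbf p^*)\cdot\Delta=O(W^{-3})=o(Q/\sigma)$. This proves the claim.

Finally, (10) and (11) give

$$F(\mathbf p)-F(\mathbf p^*)=-\delta\sum_jI_j\Delta_j^2+o(Q/\sigma)\le-cQ/\sigma+o(Q/\sigma)<0 .\qquad∎$$

**Proof of Corollary 1.** Since $b_i^*>0$, each $p_i(\cdot,y_i^*)$ is strictly increasing, so any $\mathbf x\ne\mathbf x^*$ changes $\mathbf p$. When the first line of (4) is summed over $i$, the right side is zero. By (2), $\mathbf x^*$ is the unique best response to $\mathbf y^*$. Likewise, by (3), $\mathbf y^*$ is the unique best response to $\mathbf x^*$. Equilibria of a constant-sum game are interchangeable, so there is no other equilibrium. ∎

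## Appendix C: The Contest in a Single State

**Proof of Lemma 1.** Differentiating the Gamma density gives

$$\partial_aH(a,b)=\operatorname{Cov}\big(\mathbf 1\{G_a>G'_b\},\log G_a\big).$$

Let $X=\log(G_b/G'_b)$. By symmetry, $m(b)=\mathbb E|X|/4$.

The density of $X$ is proportional to $\cosh(x/2)^{-2b}$. By the monotone likelihood ratio property, $\mathbb E|X|$ is strictly decreasing in $b$. The density of $b|X|$ is proportional to $\cosh(x/(2b))^{-2b}$. The derivative of its logarithm in $b$ is $2(y\tanh y-\log\cosh y)$ with $y=x/(2b)$, up to a term free of $x$. This is strictly increasing in $x>0$, so $b\,m(b)$ is strictly increasing.

Put $v(b)=\operatorname{Var}(\log G_b)=\sum_{j\ge0}(b+j)^{-2}$, so that $\mathbb EX^2=2v(b)$. The variable $|X|$ has a log-concave density, which implies $(\mathbb E|X|)^2\le\mathbb EX^2\le2(\mathbb E|X|)^2$. Hence

$$8m(b)^2\le v(b)\le16m(b)^2.\tag{15}$$

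This gives the limits of $m$ and the bound $b\,m(b)>1/4$.

Finally, $2m(b)=\int_0^{1/2}B_b(q)/(q(1-q))\,dq$, where $B_b$ is the distribution function of $\mathrm{Beta}(b,b)$. Direct integration gives $2m(2)=\log2-\frac14<\frac12$ and $3m(3)=\frac32(\log2-\frac{11}{32})>\frac12$. ∎

**Lemma 2.**

*(i) Let $0<b\le1$, $a^*>0$, $a\ge0$ and $\Delta=H(a,b)-H(a^*,b)$. Then $\Delta+\Delta^2/2\le\partial_aH(a^*,b)(a-a^*)$. The same holds for the lottery $a/(a+b)$ and every $b>0$.*

*(ii) For every $\varepsilon>0$ there is $c>0$ such that, if $0<b\le b^*-\varepsilon$, $a\ge0$ and $\Delta=H(a,b)-1/2$, then $\Delta+c\Delta^2\le m(b)(a-b)$.*

*(iii) For all $b>0$ and $u\ge0$, $\ |H(b+u/m(b),b)-1/2-u|\le8u^2$.*

*(iv) For $0<a,b\le1$, the odds $H/(1-H)$ are within a factor $4$ of $a/b$, and $|\partial_bH|/\partial_aH$ is within a factor $6$ of $a/b$.*

*Proof.* (i) The losing probability $q(a)=1-H(a,b)$ is log-convex, a fact due to Finner and Roters (1997). To see it, write $G'_b=VE$, with $E$ exponential and $V\sim\mathrm{Beta}(b,1-b)$ independent, taking $V=1$ if $b=1$. Then $q(a)=\mathbb E(1+1/V)^{-a}$. The lottery's losing probability $b/(a+b)$ is also log-convex. With $q^*=q(a^*)$, the tangent inequality for $\log q$ gives

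$$\partial_aH(a^*,b)(a-a^*)\ge-q^*\log\frac q{q^*}=\Delta+\int_{q^*}^q\frac{y-q^*}y\,dy\ge\Delta+\frac{\Delta^2}2 .$$

(ii) By (i), we may assume $1\le b\le b^*-\varepsilon$. We use a sign-change argument of the kind developed by Karlin (1968). Write

$$f(a):=H(a,b)-\tfrac12-m(b)(a-b)=\mathbb E\,r(G_a),$$

where

$$r(x)=\mathbb P(G'_b\le x)-\big(\tfrac12-b\,m(b)\big)-m(b)x .$$

We have $r(0)<0$ and $r(\infty)=-\infty$, and $r'$ is unimodal. Also $\mathbb E\,r(G_b)=f(b)=0$. Hence $\{r>0\}$ is an interval $(x_1,x_2)$ with $0<x_1<x_2<\infty$. From $f'(b)=0$ we further get $\mathbb E[r(G_b)\log G_b]=0$.

Let $\chi$ be strictly convex. Subtracting its secant line through $\log x_1$ and $\log x_2$ leaves $\mathbb E[r(G_b)\chi(\log G_b)]$ unchanged. It also makes the integrand nonpositive, and negative on $(x_1,x_2)$. So this expectation is negative.

The choice $\chi(y)=e^{(a-b)y}$ gives $f(a)<0$ for $a>0$, $a\ne b$. The choice $\chi(y)=y^2$ gives $f''(b)<0$. Also $f(0)=r(0)<0$. Thus $-f/\Delta^2$ extends to a positive continuous function of $(a,b)\in[0,\infty)\times[1,b^*-\varepsilon]$. It tends to infinity with $a$, uniformly in $b$, so it is bounded below by some $c>0$.

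(iii) We have

$$\partial_a^2H=\mathbb E\Big[\mathbf 1\{G_a>G'_b\}\big((\log G_a-\mathbb E\log G_a)^2-v(a)\big)\Big].$$

For $a\ge b$, (15) gives $|\partial_a^2H|\le v(a)\le v(b)\le16m(b)^2$. The claim follows from Taylor's theorem.

(iv) Let $S\sim\mathrm{Beta}(a,b)$, so that $H=\mathbb P(S>1/2)$. On $[0,1/2]$ the factor $(1-x)^{b-1}$ lies in $[1,2]$. Hence both $\int_0^{1/2}x^{a-1}(1-x)^{b-1}dx$ and $\mathbb E[-\log2S\mid S<1/2]$ lie in $[1/(2a),2/a]$. The first bound and its mirror image give the claim on the odds. The second gives

$$\partial_a\log\frac H{1-H}=\mathbb E[\log2S\mid S>\tfrac12]+\mathbb E[-\log2S\mid S<\tfrac12]\in\Big[\frac1{2a},\frac3a\Big].$$

The mirror bound for $b$ completes the proof. ∎

## Appendix D: Proofs of Proposition 2, Theorem 2 and Corollary 2

**Proof of Proposition 2.** If $(\mathbf x,\mathbf y)$ is an equilibrium, then so are $(\mathbf x,\mathbf x)$ and $(\mathbf y,\mathbf y)$, by symmetry and interchangeability. At $(\mathbf x,\mathbf x)$ all $p_i=1/2$.

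A state with $I_i^\circ>0$ must be funded, since otherwise an arbitrarily small transfer to it gains almost $I_i^\circ/2$. A state with $I_i^\circ=0$ never affects the outcome, so money spent there can be moved profitably. The first-order conditions among the funded states then give $\mathbf x=\mathbf x^k$. The same applies to $\mathbf y$. ∎

**Proof of Theorem 2.** The vector $(1/2,\dots,1/2)$ is $\delta$-competitive for every $\delta$, with all states in $\mathcal S$. So Theorem 1 applies for large $C$, and all $I_i^\circ>0$.

For $k=0$, the product $I_i^\circ\,\partial p_i/\partial x_i=I_i^\circ/(4x_i^0)$ is the same in all states. Lemma 2(i) gives (4), and Corollary 1 applies.

For $k>0$, put $t_i=kx_i^k$. By (5), all $t_i$ increase with $k$, the largest is $t_1$, and $t_1=b^*$ at $k=k^*$. The map $\log m(b)\mapsto\log b$ is uniformly continuous for $0<b\le2b^*$, because $b\,m(b)$ is continuous, monotone and bounded between positive constants there. All the numbers $\log m(t_i)$ change by the same amount as $k$ varies. So if $t_1$ is sufficiently close to $b^*$, each $t_i$ is within a factor $1\pm\varepsilon/2$ of its value at $k^*$, and so is their sum $k$.

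Hence there is $\varepsilon'>0$, depending only on $\varepsilon$, such that $t_1\le b^*-\varepsilon'$ in case (i) and $t_1\ge b^*+\varepsilon'$ in case (ii).

(i) By Lemma 2(ii) and (5), any deviation $x_i$ satisfies

$$I_i^\circ(\Delta+c\Delta^2)\le I_i^\circ m(t_i)\,k(x_i-x_i^k)=\lambda k(x_i-x_i^k).$$

The same holds for $B$. Apply Corollary 1 with $\delta=\min\{c,1/4\}$.

(ii) By Lemma 1, $t_1m(t_1)\ge(1+\theta)/2$ for some $\theta\in(0,1/2)$ that depends only on $\varepsilon$. Set

$$u=\frac{(1+\theta)I_1^\circ}{2\sum_{i\ne1}I_i^\circ}.$$

By Theorem 1, $u=O(\bar w/W)$. This is small for large $C$, because $\bar w/W\le\bar w^2/\sigma^2\le1/\Lambda$.

Let $A$ spend nothing in state 1 and raise $kx_i$ by $u/m(t_i)$ in every other state. This is affordable, since by (5)

$$\sum_{i\ne1}\frac u{m(t_i)}=\frac u\lambda\sum_{i\ne1}I_i^\circ=\frac{1+\theta}{2m(t_1)}\le t_1 .$$

Any money left over can only help $A$. We have $\Delta_1=-1/2$, and $\Delta_i=u+O(u^2)$ for $i\ne1$ by Lemma 2(iii). Therefore

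$$\sum_iI_i^\circ(\Delta_i-\theta\Delta_i^2)=I_1^\circ\Big(-\frac12-\frac\theta4+\frac{1+\theta}2+O(u)\Big)>0 .$$

By (3) with $\delta=\theta$, the deviation is profitable. Proposition 2 excludes every other pure profile. ∎

**Proof of Corollary 2.** Since $\sigma/W\le\bar w/\sigma$, (1) gives $p\in[\delta,1-\delta]$ for large $C$. So $(p,\dots,p)$ is $\delta$-competitive, and all $I_i>0$. At the stated profile $p_i=p$. The derivatives $\partial p_i/\partial x_i=p(1-p)/x_i$ and $|\partial p_i/\partial y_i|=p(1-p)/y_i$ are inversely proportional to $I_i$. Lemma 2(i) gives (4), and Corollary 1 applies. ∎

## Appendix E: Proof of Theorem 3

Put $\delta'=\delta/145$. To make Theorem 1 applicable, we introduce a handicap that keeps the race close. For each profile, let $\tau(\mathbf x,\mathbf y)$ be the number nearest to zero with $|\mu-\tau|\le\sigma/\delta'$. It is continuous in the profile, and $|\tau|<W$.

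**A stationary point.** Map $(\mathbf x,\mathbf y)$ to the projections of $\mathbf x+\nabla_{\mathbf x}F_\tau$ and $\mathbf y-\nabla_{\mathbf y}F_\tau$ onto the two simplices. Here $\tau$ is held at $\tau(\mathbf x,\mathbf y)$ when differentiating. The map is continuous, so Brouwer's theorem gives a fixed point $(\mathbf x^*,\mathbf y^*)$. Fix $\tau$ at its value there. At this point,

$$I_i\frac{\partial p_i}{\partial x_i}\le\lambda_A,\qquad I_i\left|\frac{\partial p_i}{\partial y_i}\right|\le\lambda_B,\tag{16}$$

with equality when $x_i^*>0$ and $y_i^*>0$, respectively. The function $F_\tau$ is not constant and $\mathbf p^*$ is interior, so some $I_i>0$. Hence $\lambda_A,\lambda_B>0$.

**All states are battlegrounds.** Let $r=\lambda_B/\lambda_A$. By (16) and Lemma 2(iv), whose conclusions hold trivially when $k=0$,

$$a_i^*/b_i^*\le6r\ \text{ if }x_i^*>0,\qquad a_i^*/b_i^*\ge r/6\ \text{ if }y_i^*>0 .$$

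Suppose $r/6>1/\delta$. Since $\alpha_i\le\beta_i/\delta$, the second inequality gives $x_i^*\ge(r/6)y_i^*$ for all $i$. Summing contradicts $D_A/D_B\le1/\delta$. So $r\le6/\delta$, and $a_i^*/b_i^*\le36/\delta$ whenever $x_i^*>0$. When $x_i^*=0$, we have $a_i^*/b_i^*\le\alpha_i/\beta_i\le1/\delta$.

The same bounds hold with the candidates exchanged. By Lemma 2(iv), all odds lie in $[\delta/144,144/\delta]$. Thus $\mathbf p^*$ is $\delta'$-competitive, with all states in $\mathcal S$.

**The handicap is zero.** Lemma 2(i) and (16) give (4) with $\delta'$ in place of $\delta$. For $C=C(\delta')$, Corollary 1 shows that $(\mathbf x^*,\mathbf y^*)$ is the unique equilibrium of the game with payoff $F_\tau$.

Suppose $\tau<0$. Then $\mu(\mathbf p^*)-\tau=-\sigma/\delta'$. For every $\mathbf x$, Chebyshev's inequality gives

$$F_0(\mathbf p(\mathbf x,\mathbf y^*))\le F_\tau(\mathbf p(\mathbf x,\mathbf y^*))\le F_\tau(\mathbf p^*)\le\frac{\sigma^2}{(\sigma/\delta'-1)^2}\le4\delta'^2<\delta .$$

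This contradicts the assumption on the value. The case $\tau>0$ is symmetric. Hence $\tau=0$. ∎

## Appendix F: Proof of Theorem 4

Let $L\to\infty$ through even integers. Take $N=L^2+1$ large states with $L$ votes each and $J$ small states with one vote each, where $J=\frac1{20}L^2\log L+O(1)$ is odd. Then $W\le2L^3$ for large $L$, and $\Lambda\ge J\sin^2(1/L)\ge c\log W$.

Write $S_l$ and $S'_l$ for independent sums of $l$ fair signs, and let $\nu=\mathbb P(S_{N-1}=0)$. Ratios of binomial coefficients give $\mathbb P(S_{N-1}=j)\ge\nu(1-j^2/(2L^2))$ for even $j$. Also $\mathbb P(S_N=j)\le\nu$ for all $j$.

**Large states.** A large state is pivotal when $|LS_{N-1}+S'_J|<L$. Given the odd number $S'_J$, exactly one even value $j$ of $S_{N-1}$ satisfies this inequality, and $|j|\le1+|S'_J|/L$. Since $\mathbb E(S'_J)^2=J$,

$$I^\circ_{\rm large}\ge\nu\big(1-O(L^{-2}\log L)\big).$$

**Small states.** A small state is pivotal when $LS_N+S'_{J-1}=0$. This requires $S'_{J-1}\equiv L\pmod{2L}$. Fourier inversion modulo $2L$ gives

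$$I^\circ_{\rm small}\le\frac\nu L\Big[1+2\sum_{j=1}^{L/2-1}(-1)^j\cos^{J-1}\frac{\pi j}L\Big]\le\frac\nu L(1-2\zeta+2\zeta^2),$$

where $\zeta=\cos^{J-1}(\pi/L)=L^{-\pi^2/40+o(1)}$. The last step uses the alternation of decreasing terms and $\cos2x\le\cos^2x$. For large $L$, it follows that

$$\kappa:=L\,I^\circ_{\rm small}/I^\circ_{\rm large}\le1-\zeta .$$

**The deviation.** Let $B$ play the Banzhaf allocation. Starting from the same allocation, let $A$ multiply spending by $1+h$ in small states and by $1-h'$ in large states, where $h=\zeta/2$ and $NLh'=\kappa Jh$. This preserves the budget, and $h'\le h$ for large $L$. The expected margin becomes

$$\mu=\frac{Jh}{2+h}-\frac{NLh'}{2-h'}=Jh\,\frac{2-h'-\kappa(2+h)}{(2+h)(2-h')}\ge\frac{J\zeta^2}{10}.$$

Since $\pi^2/20<1$, we have $\mu/L\to\infty$. The standard deviation $s$ of the margin has order $L^2$. By (6), $A$ wins with probability $\Phi(\mu/s)+O(L/s)$, which exceeds $1/2$ for large $L$. So the Banzhaf profile is not an equilibrium, and by Proposition 2 no pure profile is. ∎
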